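\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calM}{\mathcal M}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\W}{\mathsf W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{\LARGE \bf Optimal Transport Particle Filters\\ with a Dimension-Free Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many particles an optimal transport particle filter (OTPF) needs in order to learn its own transport map. At each step, the filter selects a convex potential from a class $\calF$ which, in high dimension $n$, has far more parameters than there are particles. Under log-Sobolev assumptions on the exact filter, the squared error per coordinate of the interacting system of $N\ge2$ particles is bounded by the approximation error per coordinate plus $\log|\calF|/(nN)$, with constants independent of $n$. The ensemble size is thus set by the number of parameters \emph{per dimension}, and this scaling is shown to be sharp. For log-concave models with sparse interactions, one fixed class gives a polynomial rate in $N$, uniformly in $n$, which approaches the Monte Carlo rate as the model becomes smooth. The bounds are uniform in time under a contraction condition, or with restarts at a slower polynomial rate. An example shows that some such provision is necessary: the OTPF can diverge exponentially although the Kalman filter is stable and $\calF$ contains the exact potential.
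\end{abstract}

\section{Introduction}

Particle filters based on importance weights typically need a number of particles that is exponential in the dimension~\cite{bengtsson}. This is a principal motivation for filters that move the particles with a transport map instead of weighting them~\cite{reich,spantini}. The map, however, has to be learned from the same particles that it moves, and the dimension may return through the cost of learning it.

This paper examines that cost for the optimal transport particle filter (OTPF) of Al-Jarrah, Hosseini and Taghvaei~\cite{otpf}. The OTPF rests on the following result of~\cite{taghvaei}. Let $X\sim\mu$ be a hidden state in $\R^n$, $Y$ its observation, and $\bar X\sim\mu$ independent of $(X,Y)$. If $\bar f$ minimizes
\begin{equation}\label{eq:J}
J(f,\mu):=\E[f(\bar X;Y)+f^*(X;Y)]
\end{equation}
over the set $\mathrm{CVX}_x$ of functions that are convex in $x$, where $f^*$ is the conjugate in $x$, then $\nabla_x\bar f(\cdot;y)$ pushes the prior to the posterior. The filter minimizes an $N$-particle version of~\eqref{eq:J} over a class $\calF\subset\mathrm{CVX}_x$. Its error is bounded in~\cite{otpf} by an optimization gap, made of a bias and a variance, and the trade-off between the two is proposed there as a way to decide whether the curse of dimensionality can be avoided.

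This trade-off has an apparent obstruction. The class must in general have at least $n$ parameters, if only to follow the prior mean. Generalization bounds based on the range of the loss, which is of order $n$ here, say nothing until $N$ exceeds the number of parameters. Yet large-scale ensemble filters are run with $N\ll n$. We therefore ask: \emph{can the OTPF be trained on far fewer particles than it has parameters?}

The objective of this paper is to show that it can. The relevant quantity is $\log|\calF|/n$, because each particle contributes $n$ coordinates to the training. There are three results.

(i) Let $e_t$ be the squared Wasserstein distance, per particle, between the law of the whole ensemble and that of $N$ independent draws from the true posterior. Let $\epsilon_\calF$ be the bias of $\calF$ along the exact filter. Proposition~\ref{prop:main} gives
\[
\frac{e_t}{n}\le C\,\Gamma_t\Big(\frac{\epsilon_\calF}{n}+\frac{\log|\calF|}{nN}\Big),\qquad N\ge2,
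\]
where neither $C$ nor $\Gamma_t$ depends on the dimension. The bound holds for the interacting system, without resampling and under the true law of the observations. Its variance term is sharp (Proposition~\ref{prop:lower}).

(ii) For log-concave models whose interactions involve $q$ variables and have smoothness $p$, one class $\calF$ gives $e_t/n\lesssim \Gamma_tN^{-2p/(2p+q)}$ up to logarithms, in every dimension and for every such model (Proposition~\ref{prop:sparse}).

(iii) The factor $\Gamma_t$ is bounded when the dynamics is sufficiently contracting. Otherwise its exponential growth is real, even for a stable linear Gaussian model and a class with zero bias (Proposition~\ref{prop:unstable}). In the setting of (ii), restarts always restore a polynomial rate that is uniform in time and dimension.

The closest analysis of the OTPF is~\cite{triangular}, which follows~\cite{otpf,brenier} and extends the theory of map estimation in~\cite{hutter,divol} to conditional maps. It obtains the rate $(\log N/N)^{1/2}$ for an idealized filter that draws independent samples at every step, with constants that may depend on the dimension. For interacting transport filters, convergence to the mean-field limit on finite horizons is proved in~\cite{jorgensen}. Neither work gives an ensemble size that is independent of $n$. The benchmark for that question is the block particle filter of Rebeschini and van Handel~\cite{rvh}, analyzed under a strong mixing condition. Its bias decays exponentially with the distance to the block boundary and its variance grows exponentially with the block volume. On a $d$-dimensional lattice these balance at $\exp(-c(\log N)^{1/d})$, which is slower than every power of $N$ when $d\ge2$. The rate in (ii) is polynomial and holds on any graph of bounded degree. The two sets of assumptions are not comparable, and the block filter is explicit, whereas our results concern the number of particles and not the cost of the optimization.

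The proof of (i) combines two known ideas. As in the relative entropy method of Jabin and Wang~\cite{jabin}, exponential moments are estimated for independent particles and then transferred to the interacting ones. As in~\cite{hutter,divol}, a functional inequality bounds the fluctuations of the loss by the error of the map. We use a log-Sobolev inequality in place of their Poincar\'e inequality, which removes the range of the loss, and with it the dimension, from the estimate.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:otpf} describes the algorithm. The error analysis is in Section~\ref{sec:error}, and Section~\ref{sec:examples} gives two examples that show its limits.

\section{Problem Formulation}\label{sec:problem}

\subsection{Filtering problem}
The state $X_t\in\R^n$ and the observation $Y_t\in\R^m$ follow
\begin{equation}\label{eq:model}
X_0\sim\pi_0,\quad X_t\sim a(\cdot|X_{t-1}),\quad Y_t\sim h(\cdot|X_t),
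\end{equation}
where $\pi_0$, $a$ and $h$ are positive densities. We call $(\pi_0,a,h)$ the model. The algorithm can sample from these densities but does not evaluate them. Its goal is to approximate the posterior $\pi_t:=\mathbb P(X_t\in\cdot\,|Y_{1:t})$. Define
\begin{align*}
\mu_t&:=\textstyle\int a(\cdot|x)\pi_{t-1}(dx)&&\text{(prior)},\\
\eta_t&:=\textstyle\int h(\cdot|x)\mu_t(dx)&&\text{(law of $Y_t$ given $Y_{1:t-1}$)},\\
\nu_{t,y}&:=h(y|\cdot)\mu_t/\eta_t(y)&&\text{(Bayes update)}.
\end{align*}
Then $\pi_t=\nu_{t,Y_t}$.

\subsection{Functional inequalities}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\W$ for the quadratic Wasserstein distance and $\KL$ for relative entropy. A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout, $L\ge1$.

\begin{definition}[Log-Sobolev inequality]
A probability measure $\rho$ satisfies LSI$(L)$ if, for all bounded Lipschitz $g$,
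\[
\int ge^gd\rho-\int e^gd\rho\,\log\!\int e^gd\rho\le\frac L2\int|\nabla g|^2e^gd\rho .
\]
\end{definition}
\medskip

We use the following standard facts~\cite{bgl,otto}. The inequality holds if $-\log\rho$ is $L^{-1}$-strongly convex. It passes to products with the same constant, and to $K$-Lipschitz images with constant $K^2L$. It implies $\mathrm{Var}_\rho(g)\le L\int|\nabla g|^2d\rho$ and
\begin{equation}\label{eq:ov}
\W^2(\rho',\rho)\le2L\,\KL(\rho'\|\rho)\le L^2\!\int\Big|\nabla\log\frac{\rho'}{\rho}\Big|^2d\rho'.
\end{equation}

The next lemma is due to~\cite{aida,bobkov}. The point for us is that its right-hand sides contain neither an additive constant nor the dimension.

\begin{lemma}\label{lem:exp}
Let $\rho$ satisfy LSI$(L)$ and $0\le s\le1/(16L^3)$. If $\phi$ is real and $2L$-Lipschitz, then
\begin{equation}\label{eq:square}
\begin{aligned}
\log\textstyle\int e^{s\phi^2}d\rho&\le2s\textstyle\int\phi^2d\rho,\\
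\log\textstyle\int e^{-s\phi^2}d\rho&\le-\tfrac s2\textstyle\int\phi^2d\rho .
\end{aligned}
\end{equation}
If $w$ is $2L$-smooth and $\int w\,d\rho=0$, then
\begin{equation}\label{eq:linear}
\log\textstyle\int e^{sw}d\rho\le2Ls^2\int|\nabla w|^2d\rho .
\end{equation}
\end{lemma}
\medskip
\begin{proof}
By truncation, assume $\phi$ is bounded, and let $\Lambda(s)=\log\int e^{s\phi^2}d\rho$ for $s\in\R$. The LSI for $g=s\phi^2$ gives $s\Lambda'-\Lambda\le8L^3s^2\Lambda'$. Hence $(1-8L^3s)\Lambda(s)/s$ is nonincreasing, and its value at zero is $\int\phi^2d\rho$. This proves~\eqref{eq:square}. By~\cite[Thm.~2.1]{bobkov}, LSI$(L)$ implies $\int e^gd\rho\le\int e^{L|\nabla g|^2}d\rho$ for centered $g$. Take $g=sw$ and apply~\eqref{eq:square} to $\phi=|\nabla w|$.
\end{proof}

\section{Optimal Transport Particle Filters}\label{sec:otpf}

\subsection{The optimization gap}
Let $\mu,\nu$ be densities with finite second moments, and $T$ the Brenier map from $\mu$ to $\nu$. For a convex function $f$, define
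\[
\Delta(f;\mu,\nu):=\int f\,d\mu+\int f^*d\nu-\int x^\top T(x)\,\mu(dx).
\]
This is nonnegative and vanishes at the Brenier potential. The gap in~\eqref{eq:J} is therefore its average over the observation:
\[
J(f,\mu_t)-\inf_{\mathrm{CVX}_x}\!J(\cdot,\mu_t)=\int\Delta(f(\cdot;y);\mu_t,\nu_{t,y})\,\eta_t(dy).
\]
The following is a version of the stability estimate of~\cite{hutter}.

\begin{lemma}\label{lem:gap}
If $f$ is $L^{-1}$-strongly convex and $L$-smooth, then
\[
\frac1{2L}\|\nabla f-T\|_{L^2(\mu)}^2\le\Delta(f;\mu,\nu)\le\frac L2\W^2(\nabla f\#\mu,\nu).
\]
\end{lemma}
\medskip
\begin{proof}
The function $G(x,z)=f(x)+f^*(z)-x^\top z$ is the Bregman divergence of $f^*$ between $z$ and $\nabla f(x)$. It lies between $\frac1{2L}$ and $\frac L2$ times $|z-\nabla f(x)|^2$. Moreover, $\Delta$ is the minimum of $\E G(X,Z)$ over couplings of $\mu$ and $\nu$, attained at $Z=T(X)$. This gives the lower bound. For the upper bound, couple $\nabla f(X)$ and $Z$ optimally.
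\end{proof}

\begin{definition}[Regular potential]
A function $f(x;y)$ is $L$-regular if it is $L^{-1}$-strongly convex and $L$-smooth in $x$, and $\nabla_xf$ is $L$-Lipschitz in $y$.
\end{definition}
\medskip

We write $\nabla f$ for $\nabla_xf$. Adding a function of $y$ to $f$ has no effect on the algorithm, so we normalize $f(0;y)=0$. The bias of a class $\calF$ is
\begin{equation}\label{eq:bias}
\epsilon_\calF:=\sup_{t\ge1}\E\Big[\inf_{f\in\calF}J(f,\mu_t)-\inf_{f\in\mathrm{CVX}_x}J(f,\mu_t)\Big].
\end{equation}
In~\cite{otpf} the gap is measured along the priors that the algorithm produces. Here it involves only the exact priors, so it can be estimated from the model alone.

\subsection{The interacting particle system}
Let $N\ge2$ and fix a permutation $\sigma$ of $\{1,\dots,N\}$ without fixed points. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$. At time $t$, simulate with fresh independent noise
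\[
\tilde X_t^i\sim a(\cdot|X_{t-1}^i),\qquad\tilde Y_t^i\sim h(\cdot|\tilde X_t^i),
\]
and form the empirical objective
\[
J_t^N(f):=\frac1N\sum_{i=1}^N\big[f(\tilde X_t^{\sigma(i)};\tilde Y_t^i)+f^*(\tilde X_t^i;\tilde Y_t^i)\big].
\]
Before seeing $Y_t$, select (measurably) $\hat f_t\in\calF$ with $J_t^N(\hat f_t)\le\min_\calF J_t^N+\eopt$. Then set
\begin{equation}\label{eq:particles}
X_t^i=\nabla\hat f_t(\tilde X_t^i;Y_t).
\end{equation}
This is the interacting system of~\cite{otpf}, with the independent coupling formed by shuffling, as in the experiments there.

Let $\Pi_t$ be the law of $(X_t^1,\dots,X_t^N)$ given $Y_{1:t}$. We measure the error by
\[
e_t:=\frac1N\,\E\,\W^2(\Pi_t,\pi_t^{\otimes N}).
\]
It accounts both for the error in the law of each particle and for the dependence between particles. The error per coordinate is $e_t/n$.

\section{Error Analysis}\label{sec:error}

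We first bound the error for an arbitrary finite class. We then construct a class with small bias, and finally balance the two terms. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$.

\subsection{The interacting-particle analysis}

\begin{proposition}\label{prop:main}
Consider the system~\eqref{eq:particles}. Assume, almost surely and for all $t,x,x',y,y'$:
\begin{enumerate}
\item The measures $\mu_t$, $\eta_t$ and $\nu_{t,y}$ satisfy LSI$(L)$, and $\W(\nu_{t,y},\nu_{t,y'})\le L|y-y'|$.
\item $\KL(a(\cdot|x)\,\|\,a(\cdot|x'))\le\lambda|x-x'|^2$.
\item $\calF$ is a finite class of $L$-regular potentials.
\end{enumerate}
Then there is a constant $C_0$, depending only on $L$, such that for all $N\ge2$ and $t\ge1$,
\begin{equation}\label{eq:main}
e_t\le C_0\Gamma_t\Big(\epsilon_\calF+\eopt+\frac{\log|\calF|}N\Big),
\end{equation}
where $\Gamma_t:=\sum_{j=0}^{t-1}(C_0\lambda)^j$. In particular, the bound is uniform in time if $C_0\lambda<1$.
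\end{proposition}

\begin{remark}\label{rem:mse}
Let $g:\R^n\to\R^l$ be $1$-Lipschitz. Coupling the ensemble with independent draws from $\pi_t$ gives
\begin{equation}\label{eq:mse}
\E\Big|\frac1N\sum_{i=1}^Ng(X_t^i)-\int g\,d\pi_t\Big|^2\le2e_t+\frac{2Ll}N .
\end{equation}
The case $l=1$ bounds the metric used in~\cite{otpf}. For $l=n$, the mean squared error per coordinate is at most $2e_t/n+2L/N$. For a network, $\log|\calF|$ is at most the number of bits used to store the weights, so the variance is small as soon as $N$ is large compared with the number of bits per coordinate. The assumptions require neither log-concavity nor any regularity of the exact Brenier maps. For $X_t=b(X_{t-1})+V_t$ with standard Gaussian noise, the second one holds with $\lambda=\mathrm{Lip}(b)^2/2$.
\end{remark}

\begin{proof}
Since $e_0=0$, it suffices to prove
\begin{equation}\label{eq:recursion}
e_t\le C_0\big(\lambda e_{t-1}+\epsilon_\calF+\eopt+N^{-1}\log|\calF|\big)
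\end{equation}
when $e_{t-1}<\infty$. Condition on $Y_{1:t-1}$ and drop the index $t$. Let $P$ be the law of $(X,Y)$ with $X\sim\mu$ and $Y\sim h(\cdot|X)$. Let $Q$ be the actual law of the sample $(\tilde X^i,\tilde Y^i)_{i\le N}$, and $\tilde\Pi$ that of $(\tilde X^i)_{i\le N}$.

\emph{Step 1: change of measure.}
The observations are simulated from the correct kernel, so $\calH:=\KL(Q\|P^{\otimes N})$ equals $\KL(\tilde\Pi\|\mu^{\otimes N})$. Joint convexity of relative entropy, applied over an optimal coupling of $\Pi_{t-1}$ and $\pi_{t-1}^{\otimes N}$, and the second assumption give
\begin{equation}\label{eq:H}
\calH\le\lambda\,\W^2(\Pi_{t-1},\pi_{t-1}^{\otimes N}).
\end{equation}
Put $\calK:=\calH+\log|\calF|$. Suppose that functions $Z(f)$ of the sample and numbers $B(f)$ satisfy, for some $s>0$,
\begin{equation}\label{eq:mgf}
\log\E_{P^{\otimes N}}e^{sZ(f)}\le sNB(f),\qquad f\in\calF .
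\end{equation}
Then $\Xi:=\max_fs(Z(f)-NB(f))$ has $\E_{P^{\otimes N}}e^\Xi\le|\calF|$. The Donsker--Varadhan inequality $\E_Q\Xi\le\calH+\log\E_{P^{\otimes N}}e^\Xi$ yields
\begin{equation}\label{eq:transfer}
\E_QZ(\hat f)\le N\,\E_QB(\hat f)+\calK/s .
\end{equation}

\emph{Step 2: decomposition of the loss.}
Let $f_0$ minimize $J(\cdot,\mu)$ over $\calF$. For $f\in\calF$, set $u=f-f_0$, $v=f^*-f_0^*$, and
\begin{align*}
r_f(y)&:=\|\nabla u(\cdot;y)\|_{L^2(\mu)},\\
\tilde r_f(x)&:=\|\nabla u(x;\cdot)\|_{L^2(\eta)},\\
r_0(y)&:=\W(\nabla f_0(\cdot;y)\#\mu,\nu_y).
\end{align*}
All three are $2L$-Lipschitz. Write
\[
R_f:=\textstyle\int r_f^2\,d\eta=\int\tilde r_f^2\,d\mu,\qquad R_0:=\int r_0^2\,d\eta .
\]
Let $T_y$ be the Brenier map from $\mu$ to $\nu_y$ and $\Delta_f(y):=\Delta(f(\cdot;y);\mu,\nu_y)$. Lemma~\ref{lem:gap} gives
\[
r_0(y)^2\le\|\nabla f_0(\cdot;y)-T_y\|^2_{L^2(\mu)}\le2L\Delta_{f_0}(y)\le L^2r_0(y)^2 .
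\]
In particular, the average of $R_0$ over $Y_{1:t-1}$ is at most $2L\epsilon_\calF$. Applying the lemma to $f$ as well,
\begin{equation}\label{eq:curvature}
\Delta_f-\Delta_{f_0}\ge\frac{\frac12r_f^2-L^2r_0^2}{2L}-\frac L2r_0^2=\frac{r_f^2}{4L}-Lr_0^2 .
\end{equation}
At $z=\nabla f_0(x;y)$ we have
\[
|\nabla v(z;y)|=|\nabla f^*(z;y)-\nabla f^*(\nabla f(x;y);y)|\le L|\nabla u(x;y)|.
\]
Since $v(\cdot;y)$ is $2L$-smooth, it follows that
\begin{equation}\label{eq:dual}
\|\nabla v(\cdot;y)\|_{L^2(\nu_y)}\le L\big(r_f(y)+2r_0(y)\big).
\end{equation}
For each $y$, let $\bar u(\cdot;y)$ be $u(\cdot;y)$ minus its mean under $\mu$, and $\bar v(\cdot;y)$ be $v(\cdot;y)$ minus its mean under $\nu_y$. Define
\begin{align*}
Z_1&:=-\textstyle\sum_i\bar u(\tilde X^{\sigma(i)};\tilde Y^i),&
Z_2&:=-\textstyle\sum_i\bar v(\tilde X^i;\tilde Y^i),\\
Z_3&:=-\textstyle\sum_ir_f(\tilde Y^i)^2,&
Z_4&:=\textstyle\sum_ir_0(\tilde Y^i)^2,\\
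Z_5&:=\textstyle\sum_i\tilde r_f(\tilde X^i)^2 .
\end{align*}
Then
\[
N(J^N(f)-J^N(f_0))=-Z_1-Z_2+\textstyle\sum_i(\Delta_f-\Delta_{f_0})(\tilde Y^i).
\]
By~\eqref{eq:curvature} and the choice of $\hat f$, at $f=\hat f$,
\begin{equation}\label{eq:basic}
0\le N\eopt+Z_1+Z_2+\frac{Z_3}{4L}+LZ_4 .
\end{equation}

\emph{Step 3: exponential moments.}
We claim that, for $0<s\le c$, each $Z_j$ satisfies~\eqref{eq:mgf} with
\begin{gather*}
B_1=CsR_f,\qquad B_2=Cs(R_f+R_0),\\
B_3=-R_f/2,\qquad B_4=2R_0,\qquad B_5=2R_f .
\end{gather*}
For $Z_3$, $Z_4$ and $Z_5$, this is~\eqref{eq:square} and independence. For $Z_2$, first integrate $\tilde X^i$ against $\nu_{\tilde Y^i}$ using~\eqref{eq:linear} and~\eqref{eq:dual}:
\[
\E_{P^{\otimes N}}e^{sZ_2}\le\Big(\int e^{2L^3s^2(r_f+2r_0)^2}d\eta\Big)^N .
\]
Now apply~\eqref{eq:square} to $\phi=(r_f+2r_0)/3$.

For $Z_1$, the pairs $\{i,\sigma(i)\}$ are the edges of disjoint cycles. They can be split into at most three groups of mutually disjoint pairs. Within a group, the variables $(\tilde X^{\sigma(i)},\tilde Y^i)$ are independent with law $\mu\otimes\eta$. H\"older's inequality, \eqref{eq:linear} and~\eqref{eq:square} give
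\begin{align*}
\E_{P^{\otimes N}}e^{sZ_1}&\le\Big(\iint e^{-3s\bar u}d\mu\,d\eta\Big)^{N/3}\\
&\le\Big(\int e^{18Ls^2r_f^2}d\eta\Big)^{N/3}\le e^{12Ls^2NR_f}.
\end{align*}
This proves the claim. The $Z_j$ grow at most quadratically and $Q$ has finite second moments by~\eqref{eq:ov}, so they are $Q$-integrable.

Take the expectation of~\eqref{eq:basic} and use~\eqref{eq:transfer} for each term:
\[
\Big(\frac1{8L}-Cs\Big)N\,\E_QR_{\hat f}\le N\eopt+CNR_0+\frac{C\calK}s .
\]
Fix $s$, depending only on $L$, so that the bracket is at least $1/(16L)$. One more use of~\eqref{eq:transfer} gives
\begin{equation}\label{eq:Z5}
\E_QZ_5(\hat f)\le C(N\eopt+NR_0+\calK).
\end{equation}

\emph{Step 4: the update.}
Given $Y_{1:t-1}$, the true observation $Y_t$ has law $\eta$ and is independent of the sample and of $\hat f$. On $\{Y_t=y\}$, replace first $\hat f$ by $f_0$, then $\tilde\Pi$ by $\mu^{\otimes N}$, and then $\nabla f_0(\cdot;y)\#\mu$ by $\nu_y$:
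\begin{align*}
\W(\Pi_t,\nu_y^{\otimes N})\le{}&\Big(\E_Q\sum_i|\nabla\hat f-\nabla f_0|^2(\tilde X^i;y)\Big)^{1/2}\\
&+L\,\W(\tilde\Pi,\mu^{\otimes N})+\sqrt N\,r_0(y).
\end{align*}
By~\eqref{eq:ov}, $\W^2(\tilde\Pi,\mu^{\otimes N})\le2L\calH$. Hence
\[
\int\W^2(\Pi_t,\nu_y^{\otimes N})\,\eta(dy)\le3\E_QZ_5(\hat f)+6L^3\calH+3NR_0 .
\]
Insert~\eqref{eq:Z5} and~\eqref{eq:H}, average over $Y_{1:t-1}$, and divide by $N$ to obtain~\eqref{eq:recursion}.
\end{proof}

\subsection{The bias analysis}
By Proposition~\ref{prop:main}, the curse of dimensionality is avoided if $\epsilon_\calF/n$ can be made small while $\log|\calF|/n$ stays bounded as $n$ grows. We verify this for the following models.

\begin{definition}[Log-concave model]\label{def:lc}
A model with $m\le n$ is $L$-log-concave if:
\begin{enumerate}
\item The functions $\log\pi_0$, $\log a$ and $\log h$ are $C^2$ jointly in their arguments. Their Hessians have operator norm at most $L$, and their gradients at the origin have norm at most $L\sqrt n$.
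\item The function $-\log h(y|x)$ is $L^{-1}$-strongly convex in $y$. For all $t$, $S\subset\{1,\dots,t\}$ and $(y_j)_{j\in S}$, the path potential
\begin{equation}\label{eq:path}
\begin{aligned}
U(x_{0:t})={}&-\log\pi_0(x_0)-\textstyle\sum_{j=1}^t\log a(x_j|x_{j-1})\\
&-\textstyle\sum_{j\in S}\log h(y_j|x_j)
\end{aligned}
\end{equation}
is $L^{-1}$-strongly convex.
\item $\E|X_t|^4$ and $\E|Y_t|^4$ are at most $Ln^2$ for all $t$.
\end{enumerate}
\end{definition}
\medskip

\begin{proposition}\label{prop:bias}
Consider a family $\calM$ of $L$-log-concave models and $0<\varepsilon\le1/2$. Assume there is a finite set $\calM_0\subset\calM$ in which every $(\pi_0,a,h)\in\calM$ has a representative $(\pi_0',a',h')$ such that
\begin{gather*}
\E\big|\nabla\log\tfrac{\pi_0}{\pi_0'}(X_0)\big|^2,\qquad
\E\big|\nabla\log\tfrac a{a'}(X_t|X_{t-1})\big|^2,\\
\E\big|\nabla\log\tfrac h{h'}(Y_t|X_t)\big|^2
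\end{gather*}
are at most $n\varepsilon^2$ for all $t$. Here the gradients are in all arguments and the expectations are under $(\pi_0,a,h)$.

Then there is a single class $\calF$ such that, for every model in $\calM$, the assumptions of Proposition~\ref{prop:main} hold with a constant $C$ in place of $L$ and with $\lambda=\frac L2\sup\|\nabla_x\nabla_{x'}\log a(x'|x)\|^2$, and
\begin{equation}\label{eq:net}
\begin{aligned}
\epsilon_\calF&\le Cn\varepsilon^2,\\
\log|\calF|&\le\log|\calM_0|+Cn\log^2(1/\varepsilon).
\end{aligned}
\end{equation}
The same holds, with the same class, for the filter that starts at any time $t_0$ from the unconditional law of $X_{t_0}$.
\end{proposition}

\begin{remark}
The term $n\log^2(1/\varepsilon)$ pays for the dependence of the prior on past observations. The filter is told neither the model nor these observations. It recovers what it needs from the particles, by minimizing $J_t^N$. No sparsity is assumed. If $\log|\calM_0|=O(n\log(1/\varepsilon))$, as for a family with $O(n)$ bounded parameters on which the gradients depend in a Lipschitz way, then $\varepsilon\asymp N^{-1/2}$ and $\eopt=0$ give $e_t/n=O(\Gamma_t\log^2N/N)$.
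\end{remark}

\begin{proof}
The proof uses Lemmas~\ref{lem:lip} and~\ref{lem:path} below.

\emph{Step 1: the assumptions on the model.}
Each $x_j$ occurs in at most three terms of~\eqref{eq:path}, so $U$ is $3L$-smooth. The measures $\mu_t$ and $\nu_{t,y}$ are marginals of densities proportional to $e^{-U}$. Their negative logarithms are $L^{-1}$-strongly convex by Pr\'ekopa's theorem. They are $3L$-smooth because, by H\"older's inequality, an integral of log-convex functions is log-convex. In particular, both measures satisfy LSI$(L)$.

Inequality~\eqref{eq:ov} gives $\W(\nu_{t,y},\nu_{t,y'})\le L^2|y-y'|$. It also gives the stated $\lambda$, since $-\log a(\cdot|x)$ is $L^{-1}$-strongly convex. By Lemma~\ref{lem:lip}, the Brenier map from $\mathcal N(0,I_m)$ to $h(\cdot|x)$ is $C$-Lipschitz jointly in its argument and in $x$. Thus $\eta_t$ is a $C$-Lipschitz image of $\mu_t\otimes\mathcal N(0,I_m)$ and satisfies LSI$(C)$.

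\emph{Step 2: the class.}
Let $\mathcal Y\ni0$ be an $\varepsilon\sqrt n$-net of the ball of radius $\sqrt n/\varepsilon$ in $\R^m$, with $|\mathcal Y|\le(3/\varepsilon^2)^n$. If $[y]$ is a point of $\mathcal Y$ nearest to $y$, then
\begin{equation}\label{eq:round}
\E|Y_t-[Y_t]|^2\le n\varepsilon^2+\frac{\varepsilon^2}n\E|Y_t|^4\le Cn\varepsilon^2 .
\end{equation}
Let $\tau=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$, with $\gamma$ from Lemma~\ref{lem:path}. Take a model in $\calM_0$, a length $1\le\ell\le\tau$, and a word $(y_1,\dots,y_{\ell-1})$ with letters in $\mathcal Y\cup\{\varnothing\}$, where $\varnothing$ marks a missing observation. In that model, let $\mu'$ be the law of $X_\ell$ given this word and $\nu_y'$ its Bayes update. Let $f(\cdot;y)$ be the Brenier potential from $\mu'$ to $\nu'_y$. Define $\calF$ as the set of all these potentials. They are $C$-regular by Lemma~\ref{lem:lip}, and $|\calF|\le|\calM_0|\,\tau(|\mathcal Y|+1)^\tau$. This gives the second bound in~\eqref{eq:net}.

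\emph{Step 3: the bias.}
Fix a model in $\calM$ and a time $t$. Put $\ell=\min(t,\tau)$ and $t_1=t-\ell$. Let $f\in\calF$ correspond to the representative model and the word $([Y_{t_1+1}],\dots,[Y_{t-1}])$. This choice depends only on $Y_{1:t-1}$. By Lemma~\ref{lem:gap} and the Lipschitz property of $\nabla f$,
\[
\Delta(f(\cdot;Y_t);\mu_t,\pi_t)\le C\big(\W^2(\mu_t,\mu')+\W^2(\pi_t,\nu'_{Y_t})\big).
\]
Apply Lemma~\ref{lem:path} to each distance. Here $U$ is the true path potential given $Y_{1:t-1}$ or $Y_{1:t}$, and $U'$ is the path potential that defines $\mu'$ or $\nu'_{Y_t}$, shifted to the times $t_1,\dots,t$. After averaging over the observations, the variable $Z$ in the lemma has the same joint law with them as $X_{0:t}$.

If $j>t_1$ or $t_1=0$, then $\nabla_jU-\nabla_jU'$ is a sum of at most three of the differences in the assumption, and of a term bounded by $L|Y_j-[Y_j]|$. By~\eqref{eq:round}, its second moment is at most $Cn\varepsilon^2$. If $j=t_1>0$, the second moment is at most $Cn$ by items 1 and 3 of Definition~\ref{def:lc}, and it carries the weight $e^{-2\gamma\tau}\le\varepsilon^2$. Summing over $j$ gives $\epsilon_\calF\le Cn\varepsilon^2$.

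For a filter that starts at $t_0$, remove the times $j\le t_0$ from $S$ and use the letter $\varnothing$ at those times.
\end{proof}

The first of the two lemmas is a consequence of Caffarelli's contraction theorem and of Kolesnikov's curvature bound for the Hessian metric~\cite{kolesnikov}.

\begin{lemma}\label{lem:lip}
Let $\mu=e^{-\varphi}$, $e^{-\psi_0}$ and $e^{-\psi_1}$ be probability densities, with $\varphi,\psi_0,\psi_1$ all $\alpha$-strongly convex and $\beta$-smooth. Let $K=\sqrt{\beta/\alpha}$ and $\delta=\sup|\nabla\psi_1-\nabla\psi_0|<\infty$. The Brenier potentials $f_0,f_1$ from $\mu$ to the two targets are $K^{-1}$-strongly convex and $K$-smooth, and
\[
\sup|\nabla f_1-\nabla f_0|\le K\delta/\alpha .
\]
\end{lemma}
\medskip
\begin{proof}
The first claim is Caffarelli's theorem~\cite{caffarelli,chewi}. For the second, we may assume that $\varphi,\psi_0,\psi_1$ are smooth. Indeed, mollification preserves the assumptions, and the uniformly Lipschitz maps converge locally uniformly, by Arzel\`a--Ascoli and uniqueness of the Brenier map.

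Let $\psi_\theta$ be $(1-\theta)\psi_0+\theta\psi_1$ plus a normalizing constant, and $f_\theta$ the corresponding potential with $\int f_\theta\,d\mu=0$. It solves
\[
\log\det\nabla^2f_\theta=\psi_\theta(\nabla f_\theta)-\varphi .
\]
By the first claim this equation is uniformly elliptic, so the Evans--Krylov and Schauder estimates~\cite{cabre} bound $f_\theta$ in $C^k_{\rm loc}$ for every $k$, uniformly in $\theta$. Lemma~\ref{lem:gap} and~\eqref{eq:ov} give $\|\nabla f_{\theta'}-\nabla f_\theta\|_{L^2(\mu)}\le K\delta|\theta'-\theta|/\alpha$. The quotients $(f_{\theta'}-f_\theta)/(\theta'-\theta)$ are therefore bounded in $H^1(\mu)$. Subtracting the two equations shows that they solve linear elliptic equations whose coefficients and right-hand sides are bounded in $C^k_{\rm loc}$. Hence they are precompact in $C^\infty_{\rm loc}$. With $A=\nabla^2f_\theta$, every limit $u$ as $\theta'\to\theta$ has $\nabla u\in L^2(\mu)$ and
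\begin{align*}
\calL u&:=\mathrm{tr}(A^{-1}\nabla^2u)-\nabla\psi_\theta(\nabla f_\theta)^\top\nabla u\\
&\phantom{:}=(\psi_1-\psi_0)(\nabla f_\theta)+\text{const}.
\end{align*}

Put $\Phi=\nabla u^\top A^{-1}\nabla u\in L^1(\mu)$. By~\cite[Sec.~3]{klartag}, $\calL$ is symmetric with respect to $\mu$, and for every smooth $u$,
\begin{align*}
\calL\Phi-2\nabla u^\top A^{-1}\nabla\calL u\ge{}&\nabla u^\top A^{-1}(\nabla^2\varphi)A^{-1}\nabla u\\
&+\nabla u^\top\nabla^2\psi_\theta(\nabla f_\theta)\nabla u .
\end{align*}
In our case $|A^{-1}\nabla\calL u|\le\delta$. With $\Phi_0=K\delta^2/\alpha^2$, we get
\[
\calL\Phi\ge\alpha|A^{-1}\nabla u|^2+\alpha|\nabla u|^2-2\delta|\nabla u|\ge\frac\alpha K(\Phi-\Phi_0).
\]
Let $G$ be smooth and convex, with $G=0$ on $(-\infty,\Phi_0]$ and $0<G'\le1$ on $(\Phi_0,\infty)$. Let $\chi_R=\chi(\cdot/R)$, where $\chi\ge0$ is smooth, compactly supported and equal to one near the origin. Then
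\[
\frac\alpha K\int\chi_R\,G'(\Phi)(\Phi-\Phi_0)\,d\mu\le\int G(\Phi)\,\calL\chi_R\,d\mu .
\]
The drift of $\calL$ grows at most linearly, so $\calL\chi_R$ is uniformly bounded for $R\ge1$ and tends to zero pointwise. Letting $R\to\infty$ gives $\Phi\le\Phi_0$, and so $|\nabla u|\le K\delta/\alpha$. This bounds the upper derivative of $\theta\mapsto\nabla f_\theta(x)$ at every $\theta$, and the claim follows.
\end{proof}

The second lemma uses exponential weights in the manner of Combes and Thomas~\cite{combes}. Related dimension-free estimates appear in~\cite{whiteley} for filters and in~\cite{cui} for graphical models.

\begin{lemma}\label{lem:path}
Let $U(x_{0:t})$ and $U'(x_{t_1:t})$ be $C^2$, $L^{-1}$-strongly convex and $3L$-smooth, with $\nabla^2U'$ block tridiagonal in time. Let $Z$ and $Z'$ have densities proportional to $e^{-U}$ and $e^{-U'}$. There is $\gamma>0$, depending only on $L$, such that the laws of $Z_t$ and $Z_t'$ satisfy
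\[
\W^2\le4L^2\sum_{j=t_1}^te^{-2\gamma(t-j)}\,\E|\nabla_jU(Z)-\nabla_jU'(Z_{t_1:t})|^2,
\]
where $\nabla_j$ is the gradient in $x_j$.
\end{lemma}
\medskip
\begin{proof}
Let $|x|_\gamma^2=\sum_{j=t_1}^te^{-2\gamma(t-j)}|x_j|^2$. Conjugating $\nabla^2U'$ by the weights $e^{-\gamma(t-j)}$ multiplies its two off-diagonal bands by $e^{\pm\gamma}$. This changes it by at most $6L(e^\gamma-1)$ in norm. Choose $\gamma$ so that this equals $1/(2L)$. Then $\nabla U'$ is $\frac1{2L}$-strongly monotone for $|\cdot|_\gamma$.

Run the stationary Langevin diffusions $Z(s)$ and $Z'(s)$ of the two densities, with the same Brownian motion in the coordinates $t_1,\dots,t$. Let $D=Z_{t_1:t}-Z'$, and let $\zeta$ have components $\nabla_jU(Z)-\nabla_jU'(Z_{t_1:t})$. Then
\[
\frac d{ds}|D|_\gamma^2\le-\frac{|D|_\gamma^2}L+2|D|_\gamma|\zeta|_\gamma\le-\frac{|D|_\gamma^2}{2L}+2L|\zeta|_\gamma^2 .
\]
Take expectations, let $s\to\infty$, and use $|D_t|\le|D|_\gamma$.
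\end{proof}

\subsection{Models with sparse interactions}
Fix integers $p,q\ge1$. For each of $\log\pi_0$, $\log a$ and $\log h$, fix a list of at most $n$ sets of its scalar arguments. Each set has at most $q$ elements, and each argument lies in at most $q$ sets. No lattice structure is required.

We also consider restarts, a form of the finite-window idea used for the OTPF in~\cite{datadriven}. The \emph{restarted filter} with period $\tau_0$ launches a new ensemble at every multiple $t_0$ of $\tau_0$, from $N$ independent simulations of $X_{t_0}$ that ignore the observations. It keeps the two latest ensembles and reports the older one.

\begin{proposition}\label{prop:sparse}
Let $\calM$ be the family of all $L$-log-concave models such that:
\begin{enumerate}
\item Each of $\log\pi_0$, $\log a$ and $\log h$ is a sum of functions $\phi$, one for each listed set, that depend only on the arguments in that set.
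\item Each $\phi$ has $|\nabla\phi(0)|\le L$, and its partial derivatives of orders $2,\dots,p+1$ are bounded by $L$.
\item Each coordinate $\xi$ of $X_t$ and of $Y_t$ has $\E e^{|\xi|/L}\le2$.
\end{enumerate}
For every $N\ge2$ there is a finite class $\calF$, depending only on $\calM$ and $N$, such that for every model in $\calM$, with $\eopt=0$,
\begin{equation}\label{eq:sparse}
\frac{e_t}n\le C\,\Gamma_t\,N^{-\frac{2p}{2p+q}}(\log N)^C,\qquad t\ge1 .
\end{equation}
Here $\Gamma_t\le2$ for all $t$ if $\sup\|\nabla_x\nabla_{x'}\log a\|\le c$. Without this condition, the restarted filter with a suitable period of order $\log N$ satisfies
\begin{equation}\label{eq:restart}
\sup_{t\ge1}\frac{e_t}n\le CN^{-c}.
\end{equation}
The constants depend only on $L$, $p$ and $q$.
\end{proposition}

\begin{remark}
An example is $X_t=FX_{t-1}+V_t$, $Y_t=HX_t+W_t$, where $\|F\|$ is bounded away from one, $\|H\|$ is bounded, and both matrices have fewer than $q$ nonzero entries in each row and column. The coordinates of $X_0$, $V_t$ and $W_t$ are independent and centered, with densities $e^{-\phi}$ that satisfy item 2 and have $\phi''$ bounded away from zero. These densities need not be Gaussian, equal or known. The condition for $\Gamma_t\le2$ becomes a bound on $\|F\|$ that does not depend on $n$. By~\eqref{eq:mse}, the root mean squared error per coordinate is of order $N^{-p/(2p+q)}$ up to logarithms. The exponent tends to $1/2$ as $p\to\infty$.
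\end{remark}

\begin{proof}
Let $0<\varepsilon\le1/2$ and $R=C\log(1/\varepsilon)$. By the Kolmogorov--Tikhomirov bound~\cite[Thm.~2.7.1]{vaart} and scaling, the admissible gradients $\nabla\phi$, restricted to a cube $[-R,R]^q$, can be divided into $\exp(CR^q\varepsilon^{-q/p})$ cells of diameter $c\varepsilon$ in the supremum norm. Group the models according to the cells of their at most $3n$ terms, and form $\calM_0$ by choosing one model from each nonempty group. Then $\log|\calM_0|\le CnR^q\varepsilon^{-q/p}$.

For two models in one group, corresponding terms satisfy $|\nabla\phi-\nabla\phi'|(z)\le c\varepsilon$ inside the cube and $\le C(1+|z|)$ outside. By item 3 and the choice of $R$, the second moment of this difference is at most $\varepsilon^2/q$. Since each argument lies in at most $q$ sets,
\[
\big|\nabla\textstyle\sum(\phi-\phi')\big|^2\le q\sum|\nabla\phi-\nabla\phi'|^2 .
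\]
So Proposition~\ref{prop:bias} applies, and~\eqref{eq:main} becomes
\[
\frac{e_t}n\le C\Gamma_t\Big(\varepsilon^2+\frac{R^q\varepsilon^{-q/p}+\log^2(1/\varepsilon)}N\Big).
\]
The choice $\varepsilon=\frac12N^{-p/(2p+q)}$ gives~\eqref{eq:sparse}.

For the restarted filter, let $t_0$ be the starting time of the reported ensemble. Then $t-t_0<2\tau_0$, and either $t_0=0$ or $t-t_0\ge\tau_0$. Bound~\eqref{eq:sparse} holds with $\pi_t$ replaced by $\pi_t':=\mathbb P(X_t\in\cdot\,|Y_{t_0+1:t})$ and with $\Gamma_{t-t_0}\le C^{\tau_0}$, because $\lambda\le L^3/2$. The path potentials of $\pi_t$ and $\pi_t'$ differ only in the likelihood terms with $j\le t_0$, whose gradients have second moment at most $Cn$. Lemma~\ref{lem:path} gives $\E\W^2(\pi_t,\pi_t')\le Cne^{-2\gamma\tau_0}$. Hence
\[
e_t/n\le C^{\tau_0}N^{-\frac{2p}{2p+q}}(\log N)^C+Ce^{-2\gamma\tau_0}.
\]
Taking $\tau_0=\lceil c\log N\rceil$ with $c$ small proves~\eqref{eq:restart}.
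\end{proof}

\section{Examples}\label{sec:examples}

Two Gaussian examples show that neither the variance term nor the growth in time in~\eqref{eq:main} is an artifact of the proof.

\subsection{The ensemble size cannot be reduced}

\begin{proposition}\label{prop:lower}
Let $k$ divide $n$ and let $N\ge k$. There are a family of models and a class $\calF$ that satisfy the assumptions of Proposition~\ref{prop:main} with $L=2$, $\lambda=0$, $\epsilon_\calF=0$ and $\log|\calF|\le nk$, with the following property. Every estimator $\hat x$ computed from $Y_1$ and the $N$ simulated pairs $(\tilde X_1^i,\tilde Y_1^i)$ satisfies
\[
\E\big|\hat x-\E[X_1|Y_1]\big|^2\ge c\,nk/N
\]
for some model in the family, where $c>0$ is universal.
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of block-diagonal $n\times n$ matrices whose $k\times k$ blocks have entries $\pm1$ and operator norm at most $C_1\sqrt k$. A random sign block has expected norm $O(\sqrt k)$~\cite[Sec.~4.4]{vershynin}. For a large universal $C_1$, at least $0.9\cdot2^{k^2}$ blocks therefore qualify, and $\log_2|\Omega|\ge0.8\,nk$.

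For $\omega\in\Omega$ let $\Theta=c_1\omega/\sqrt N$, with $c_1$ so small that $\|\Theta\|\le1/2$. Let the $X_t$ and $W_t$ be independent standard Gaussian vectors and
\[
Y_t=\Theta^\top X_t+(I-\Theta^\top\Theta)^{1/2}W_t .
\]
Then $Y_t\sim\mathcal N(0,I)$ and $\nu_{t,y}=\mathcal N(\Theta y,I-\Theta\Theta^\top)$. The class of exact potentials $\frac12x^\top(I-\Theta\Theta^\top)^{1/2}x+x^\top\Theta y$ has the stated properties.

Draw $\omega$ uniformly, and let $\mathcal D$ be the simulated sample. One pair has relative entropy $-\frac12\log\det(I-\Theta^\top\Theta)\le\|\Theta\|_F^2$ with respect to $\mathcal N(0,I_{2n})$. So the mutual information of $\omega$ and $\mathcal D$ is at most $c_1^2nk$, and for small $c_1$ the entropy of $\omega$ given $\mathcal D$ is at least $nk/2$ bits. By Fano's inequality for each sign and concavity of the binary entropy, any guess of the $nk$ signs makes at least $nk/10$ errors on average.

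Finally, $Y_1$ is independent of $(\omega,\mathcal D)$. Put $\hat\Theta=\E[\hat xY_1^\top|\mathcal D]$ and guess the signs of its entries. Projection onto linear functions of $Y_1$ gives
\[
\E|\hat x-\Theta Y_1|^2\ge\E\|\hat\Theta-\Theta\|_F^2\ge\frac{c_1^2\,nk}{10N}.
\]
\end{proof}

This matches~\eqref{eq:main} and~\eqref{eq:mse} for $g(x)=x$. At $N=k\asymp\log|\calF|/n$, the error per coordinate is still of order one.

\subsection{A well-specified filter that diverges}
Consider the two-dimensional model with $X_0\sim\mathcal N(0,I)$ and
\begin{equation}\label{eq:example}
\begin{aligned}
X_t&=FX_{t-1}+V_t,\\
Y_t&=X_{t,2}+W_t,
\end{aligned}
\qquad F=\begin{pmatrix}0.98&0\\0.16&0\end{pmatrix},
\end{equation}
where $V_t\sim\mathcal N(0,I-FF^\top)$ and $W_t\sim\mathcal N(0,\frac1{15})$. Since $\|F\|^2=0.986<1$, the signal and the Kalman filter are exponentially stable, and the model is log-concave. The matrix $F$ reads only the unobserved coordinate. By induction,
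\[
\mu_t=\mathcal N(0,I),\qquad\nu_{t,y}=\mathcal N(0,1)\otimes\mathcal N(\tfrac{15}{16}y,\tfrac1{16}).
\]
The exact potential is therefore, at all times, the member $\theta=0$ of the family
\begin{equation}\label{eq:family}
f_\theta(x;y)=\tfrac12x_1^2+\tfrac18x_2^2+\tfrac{15}{16}x_2y+\theta\big(x_1-\tfrac12x_2\big).
\end{equation}

\begin{proposition}\label{prop:unstable}
Consider the system~\eqref{eq:particles} for the model~\eqref{eq:example}, with $\eopt=0$.
\begin{enumerate}
\item If $\calF=\{f_\theta:\theta\in\R\}$, then $e_t\ge(1.01^t-1)^2/N$.
\item If $\calF=\{f_\theta:\theta\in N^{-2}\mathbb Z,\ |\theta|\le N^2\}$, then $\epsilon_\calF=0$ and $\log|\calF|/N\to0$, but $\liminf_{N\to\infty}\sup_te_t\ge1$.
\end{enumerate}
\end{proposition}
\medskip

\begin{proof}
Let $(\bar x_1,\bar x_2)$ and $\bar y=\bar x_2+\bar w$ be the sample means of the $\tilde X_t^i$ and $\tilde Y_t^i$. We have
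\[
f_\theta^*(x;y)=\tfrac12(x_1-\theta)^2+2\big(x_2-\tfrac{15}{16}y+\tfrac\theta2\big)^2 .
\]
So $J_t^N(f_\theta)$ is a quadratic in $\theta$, minimized at
\[
\theta_t=\tfrac{15}{16}\bar y-\tfrac34\bar x_2=\tfrac3{16}\bar x_2+\tfrac{15}{16}\bar w .
\]
The mean first coordinate of the updated particles is $M_t=\bar x_1+\theta_t$. Since $0.98+\frac3{16}\cdot0.16=1.01$,
\[
M_t=1.01\,M_{t-1}+\xi_t,\qquad M_0\sim\mathcal N(0,1/N),
\]
where the $\xi_t$ are independent centered Gaussians with variance $O(1/N)$. Hence $\E M_t^2\ge1.01^{2t}/N$. Under $\pi_t^{\otimes N}$ the same statistic has second moment $1/N$. Thus $\sqrt{e_t}\ge(\E M_t^2)^{1/2}-N^{-1/2}$, which proves the first claim.

For the second, let $t_N$ be the first time with $1.01^{2t}\ge N$. In the run above, $M_{t_N}$ is a centered Gaussian with variance between $1$ and a constant, and the $\theta_t$ with $t\le t_N=O(\log N)$ have bounded variance. Drive the finite class with the same noise. Its minimizer is the grid point nearest to the unconstrained one. With probability tending to one, the limits $\pm N^2$ are not reached by time $t_N$, and the rounding errors change $M_{t_N}$ by at most $N^{-2}\sum_{j\le t_N}1.01^j=O(N^{-3/2})$. The claim follows.
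\end{proof}

\begin{remark}
With $\theta$ frozen at zero, the filter is exact. The divergence is caused by training, which answers a sampling error in the observed coordinate with a shift of the unobserved one. This is consistent with the bounds of~\cite{otpf}, which assume a small gap along the priors produced by the algorithm. The example shows that this assumption does not follow from a zero gap along the exact priors.
\end{remark}

\section{Discussion}

Under log-Sobolev assumptions, the number of particles needed by the OTPF is governed by the complexity of its function class divided by the dimension. For log-concave models with sparse interactions, this ratio can be kept bounded at any fixed accuracy, and the filter avoids the curse of dimensionality at a polynomial rate.

Several questions remain open. The class in Proposition~\ref{prop:bias} is defined through exact Brenier potentials, and we make no claim that it can be searched efficiently. An explicit architecture with the same bias and size would inherit the same rate from Proposition~\ref{prop:main}. Our bounds are averages over the coordinates, not bounds for each coordinate. The bias analysis does not cover the quadratic and cubic observation functions tested in~\cite{otpf}. Finally, Proposition~\ref{prop:unstable} raises the problem of characterizing the classes $\calF$ for which the OTPF inherits the stability of the exact filter.

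\begin{thebibliography}{99}

\bibitem{aida}
S.~Aida, T.~Masuda, and I.~Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.}, 126, 1994.

\bibitem{triangular}
M.~Al-Jarrah, B.~Hosseini, N.~Jin, M.~Martino, and A.~Taghvaei. Error analysis of triangular optimal transport maps for filtering. arXiv:2510.19283, 2025.

\bibitem{otpf}
M.~Al-Jarrah, B.~Hosseini, and A.~Taghvaei. Optimal transport particle filters. arXiv:2304.00392, 2023.

\bibitem{datadriven}
M.~Al-Jarrah, B.~Hosseini, and A.~Taghvaei. Data-driven approximation of stationary nonlinear filters with optimal transport maps. arXiv:2403.15630, 2024.

\bibitem{brenier}
M.~Al-Jarrah, N.~Jin, B.~Hosseini, and A.~Taghvaei. Nonlinear filtering with Brenier optimal transport maps. In \emph{ICML}, 2024.

\bibitem{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

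\bibitem{bengtsson}
T.~Bengtsson, P.~Bickel, and B.~Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. \emph{IMS Collections}, 2, 2008.

\bibitem{bobkov}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem{caffarelli}
L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{cabre}
L.~A. Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. AMS, 1995.

\bibitem{chewi}
S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.

\bibitem{combes}
J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

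\bibitem{cui}
T.~Cui, S.~Liu, and X.~T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771, 2024.

\bibitem{divol}
V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.

\bibitem{hutter}
J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.

\bibitem{jabin}
P.-E. Jabin and Z.~Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.}, 214, 2018.

\bibitem{jorgensen}
F.~J.~N. Jorgensen, R.~Baptista, F.~Hoffmann, and Y.~Marzouk. Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346, 2026.

\bibitem{klartag}
B.~Klartag and A.~V. Kolesnikov. Eigenvalue distribution of optimal transportation. arXiv:1402.2636, 2014.

\bibitem{kolesnikov}
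A.~V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.}, 34, 2014.

\bibitem{otto}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem{rvh}
P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25, 2015.

\bibitem{reich}
S.~Reich. A nonparametric ensemble transform method for Bayesian inference. \emph{SIAM J. Sci. Comput.}, 35, 2013.

\bibitem{spantini}
A.~Spantini, R.~Baptista, and Y.~Marzouk. Coupling techniques for nonlinear ensemble filtering. \emph{SIAM Rev.}, 64, 2022.

\bibitem{taghvaei}
A.~Taghvaei and B.~Hosseini. An optimal transport formulation of Bayes' law for nonlinear filtering algorithms. In \emph{IEEE CDC}, 2022.

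\bibitem{vaart}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{whiteley}
N.~Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. \emph{Stochastic Process. Appl.}, 135, 2021.

\end{thebibliography}

\end{document}
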